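# Random Masking Removes the Curse of Dimensionality in Kernel Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Random mask and random crop are often viewed as rough forms of noise injection. We show that in kernel gradient descent they achieve something that noise cannot. We train the Laplace kernel, or the neural tangent kernel of a fully connected ReLU network, on predictions averaged over masked copies of an input in $\mathbb R^D$. The ground truth is a sum of $s$-Hölder functions, $s\le1$, of unknown groups of coordinates. Each group has intrinsic dimension $d$, and the input is otherwise arbitrary. Early stopping then gives squared error $\mathrm{poly}(D)\,n^{-2s/(2s+d+1)}\log^5 n$. This holds for image windows of any size under random crop, and for arbitrary groups of bounded size under masking at a random rate. For the Laplace kernel we find the exact exponent of every mask distribution, which shows that the term $+1$ is real. We then remove it by combining masks with polynomial noise. One fixed augmentation attains the rate $(D^k/n)^{2s/(2s+k)}$ for all interaction orders $k$ and smoothness levels $s$ in any prescribed range, and no linear estimator does better. In contrast, rotation invariant noise suffers the curse of dimensionality in the sample size, and for the Laplace kernel every additive noise suffers it in the number of iterations.

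## 1 Introduction

Data augmentation replaces a training input by random modifications of it. Some augmentations add noise. Others, such as random mask and random crop, hide most of the input. The second kind is central in practice, but its statistical effect is harder to explain. A mask is not a symmetry of the ground truth, and it often deletes the coordinates that determine the label.

Ding et al. (2023) proposed to study augmentation through convergence rates in nonparametric regression. They average a kernel model over augmented inputs and train the average by gradient descent. For additive noise they give fast rates in two situations: the whole input has low intrinsic dimension, or the kernel has a tensor structure. In both, the structure is present before any augmentation is applied. They use non-smooth noise as a proxy for mask and crop, and their first open problem asks for a sharper account of these augmentations.

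We give such an account by answering a more basic question: *can augmentation give a fully connected model an ability to exploit structure that it otherwise lacks?* A guiding example is an image whose label depends on an object in an unknown window. The content of the window has few degrees of freedom, but the background has many, so the whole image is not low dimensional. The results are as follows.

- **Masking gives dimension-free exponents** (Theorem 4.1). If the informative groups of coordinates have intrinsic dimension $d$, the rate is $n^{-2s/(2s+d+1)}\log^5n$. The constant is polynomial in $D$ and in the inverse probability of drawing an informative group as the mask. At most $n$ iterations and $n$ masks are needed.
- **The exponent is exact** (Theorem 4.2). Let $k$ be the size of the smallest mask containing the relevant coordinates, and $L$ the size of the largest mask. Under a uniform design, the masked Laplace kernel behaves as in dimension $L(k+1)/(L+1)$.
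- **Masking with polynomial smoothing is optimal** (Theorem 4.3). For interactions of order $k$, one augmentation gives the rate $(D^k/n)^{2s/(2s+k)}$, without logarithms and under every design. This is minimax in $n$, and optimal in both $n$ and $D$ among linear estimators.
- **Noise cannot replace masks** (Theorem 4.4). Even for a function of one coordinate, rotation invariant noise cannot beat the exponent $2s/(2s+D-1)$. For the Laplace kernel with an arbitrary additive noise, the error after $t$ iterations is at least of order $t^{-2s/D}$.

These results have three implications. First, masks and noise act in opposite directions. The Laplace kernel generates the Sobolev space $\mathcal W^{(D+1)/2}(\mathbb R^D)$, so even a function of one coordinate needs about $D/2$ derivatives to belong to it locally. Additive noise can only shrink this space. A mask moves the input to a $k$-dimensional coordinate subspace, where the same kernel generates $\mathcal W^{(k+1)/2}(\mathbb R^k)$. Masking therefore makes the model *rougher*, most of all along small groups of coordinates.

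Second, the size of the mask should be random. The rate is governed by the smallest informative view, and all larger views together cost less than one extra dimension.

Finally, this adaptation needs no feature learning and no change of architecture. The estimator is linear in the labels, and only its stopping time is tuned.

Section 2 reviews related works. Section 3 describes the estimator, Section 4 states the results, and Section 5 discusses their scope. Proofs are in the Appendix.

## 2 Related Works

Noise injection has long been interpreted as regularization (Bishop, 1995). Dao et al. (2019) describe augmentation through averaged features. Lin et al. (2024) and Morisset et al. (2026) analyze general augmentations in linear and random feature models. Kolomvaki et al. (2026) study optimization under Gaussian input masks, and Zhai et al. (2024) study masks in self-supervised learning. Statistical gains for kernels are known when the augmentation is a group that preserves the target (Mei et al., 2021; Tahmasebi and Jegelka, 2023). We assume no invariance.

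Gaussian kernels adapt to the box-counting dimension of the whole input (Hamm and Steinwart, 2021). Their general bound, like the Gaussian smoothing bound of Ding et al. (2023), contains the factor $(\log n)^{D+1}$. We need only projections of the input to be low dimensional, and our power of the logarithm is absolute. We use the estimator of Ding et al., but none of their theorems.

Models with low interaction order have dimension-free minimax exponents (Stone, 1982, 1994). Such exponents are attained by kernels built for the structure (Lin, 2000) and by nonlinear methods (Raskutti et al., 2012; Bach, 2017). Rotation invariant kernels are known to miss this structure (Donhauser et al., 2021), and Theorem 4.4(a) is a quantitative form of that principle.

Two works are closest to our mechanism. Duvenaud et al. (2014) observed that input dropout in a Gaussian process leads to an additive covariance. Cagnetta et al. (2023) showed that deep *convolutional* kernels on products of spheres adapt to the spatial scale of the target, and their upper bound has the same form as the exponent in Theorem 4.2. We show that augmentation alone gives this adaptation to a fully connected kernel, for general designs and with constants polynomial in $D$. The main difficulty is that exponentially many views share one function, so their interference must be controlled uniformly in $D$.

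Our proofs borrow several ideas. These are the comparison of Taylor coefficients of Laplace and neural tangent kernels (Chen and Xu, 2021), the representation of Laplace kernels by random partitions (Balog et al., 2016; O'Reilly and Tran, 2022), and Lipschitz extension by random partitions (Lee and Naor, 2005). The exchangeability argument in Appendix A extends the ridge analysis of Mourtada and Rosasco (2022) to gradient descent.

## 3 Random Masking Kernel Regression

### 3.1 Problem Setting

We observe
$$y_j=f^*(x_j)+\epsilon_j,\qquad j=1,\dots,n.$$
The $x_j$ are i.i.d. from a distribution $P_X$ with support $\Omega\subset[1,2]^D$. The errors are i.i.d., independent of the inputs, with mean zero and variance $\sigma^2\in(0,\infty)$. Masked coordinates will be set to $0$. The shift to $[1,2]$ makes $0$ a mask token, distinguishable from the data.

For $S\subset[D]=\{1,\dots,D\}$, we identify $\mathbb R^S$ with a coordinate subspace of $\mathbb R^D$ and write $x_S$ for the projection of $x$ onto it. Thus $x_S$ is both a subvector and a masked input. Let $\Omega_S=\{x_S:x\in\Omega\}$.

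The Hölder norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $a=\lceil s\rceil-1$ and the Euclidean $(s-a)$-Hölder constants of those of order $a$. For a family $\mathcal T$ of nonempty subsets of $[D]$, define
$$\mathcal F^s(\mathcal T)=\Big\{x\mapsto\sum_{T\in\mathcal T}g_T(x_T):\ \sum_{T\in\mathcal T}\|g_T\|_{C^s(\mathbb R^T)}\le1\Big\}.$$
We write $\mathcal F^s(T)$ when $\mathcal T=\{T\}$, and $\mathcal F^s_k$ when $\mathcal T$ consists of all sets of size $k$.

We consider two rotation invariant kernels $K$, with reproducing kernel Hilbert space (RKHS) $\mathcal H_K$. The *Laplace kernel* is $K(z,z')=e^{-\|z-z'\|}$. The *neural tangent kernel* (NTK) of a fully connected ReLU network with $q\ge1$ hidden layers and input $\bar z=(1,z)$ is
$$K(z,z')=\|\bar z\|\|\bar z'\|\,\Theta_q\Big(\frac{\bar z\cdot\bar z'}{\|\bar z\|\|\bar z'\|}\Big)$$
(Jacot et al., 2018). Here $\Theta_0(u)=\Upsilon_0(u)=u$ and
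$$\Upsilon_q=\psi_1(\Upsilon_{q-1}),\qquad \Theta_q=\Theta_{q-1}\psi_0(\Upsilon_{q-1})+\Upsilon_q,$$
with $\psi_0(u)=\frac12+\frac1\pi\arcsin u$ and $\psi_1(u)=u\psi_0(u)+\frac1\pi\sqrt{1-u^2}$.

Put $B=\kappa^2=1$ for the Laplace kernel, and $B=5D$, $\kappa^2=(q+1)B$ for the NTK. Then $K(z,z)\le\kappa^2$ on $[0,2]^D$.

### 3.2 Random Masking Kernel Regression with Early Stopping

An augmentation is a random map $G(x)=x_S+\varepsilon$. The *mask* $S$ is the set of kept coordinates and has distribution $(\pi_S)$. The noise $\varepsilon$ lies in $\mathbb R^S$. *Plain masking* is the case $\varepsilon=0$, and *additive noise* is the case $S=[D]$.

As in Ding et al. (2023), we draw $N$ independent copies of $G$, share them among all inputs, and use the model
$$f(x)=\frac1N\sum_{i=1}^Nh(G_ix)=\langle h,\Phi(x)\rangle_K,\qquad \Phi(x)=\frac1N\sum_{i=1}^NK(\cdot,G_ix),\qquad h\in\mathcal H_K.$$
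For $N=\infty$ the averages are expectations. Gradient descent on the square loss starts from $h_0=0$ and iterates
$$h_{t+1}=h_t-\beta\sum_{j=1}^n\big(\langle h_t,\Phi(x_j)\rangle-y_j\big)\Phi(x_j),\qquad f_t=\langle h_t,\Phi(\cdot)\rangle. \tag{1}$$
Unless stated otherwise, $\beta=1/((n+1)\kappa^2)$. Weight decay, which appears only in lower bounds, adds $-\alpha h_t$ to the update. The risk of an estimator is $\mathcal R(\hat f,f^*)=\mathbb E\|\hat f-f^*\|^2_{L_2(P_X)}$.

For long runs we use a safeguard that does not involve the labels. Let $\Sigma=\sum_{j=1}^n\Phi(x_j)\otimes\Phi(x_j)$ and
$$\ell(x)=\big\langle\Phi(x),(\Sigma+(\beta t)^{-1})^{-1}\Phi(x)\big\rangle,\qquad f_t^\circ(x)=f_t(x)\,\mathbf 1\{\ell(x)\le1\}.$$
Since $\ell\le t/(n+1)$, we have $f_t^\circ=f_t$ for $t\le n$.

An estimator is *linear* if $\hat f(x)=\sum_jw_j(x)y_j$, where the weights depend only on the inputs and on independent randomness. Both $f_t$ and $f_t^\circ$ are linear.

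Throughout, $C$ and $c$ are positive constants whose values may change. For kernels, $K_1\preceq K_2$ means that $K_2-K_1$ is positive semidefinite.

## 4 Main Results

Section 4.1 collects the assumptions. Section 4.2 treats plain masking, Section 4.3 combines masks with noise, and Section 4.4 treats noise alone.

### 4.1 Assumptions

**Assumption 4.1 (Low intrinsic dimension of the informative views).** There are $c_1,d\ge1$ such that, for all $T\in\mathcal T$ and $\delta\in(0,1]$, the set $\Omega_T$ is covered by at most $c_1\delta^{-d}$ Euclidean balls of radius $\delta$.

**Assumption 4.2 (Coverage).** $\pi_T\ge p>0$ for every $T\in\mathcal T$.

Assumption 4.1 does not restrict the sizes of the sets $T$ or the dimension of $\Omega$. If all $T\in\mathcal T$ have size at most $k$, it holds for every design with $d=k$ and $c_1=(2\sqrt k)^k$.

**Example 4.1.** The following masks require no knowledge of $\mathcal T$.

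- *Masking at a random rate.* Draw $\theta$ uniformly from $[0,1]$ and keep each coordinate with probability $\theta$. A set of size $k$ has probability $1/\big((D+1)\binom Dk\big)\ge1/(2D^{k+1})$.
- *Random crop.* In an image with $D$ pixels, keep a uniformly chosen rectangle in place and mask the rest. Every rectangle has probability at least $D^{-2}$, whatever its size.
- *Masking at a fixed rate $\theta\in(0,1)$.* A set of size $k$ has probability $\theta^k(1-\theta)^{D-k}$.

### 4.2 Plain Masking

**Theorem 4.1 (Random masking).** *Let $K$ be the Laplace kernel or the NTK, with plain masking. Suppose Assumptions 4.1 and 4.2 hold and $0<s\le1$. Let $Q=c_1/p^2$, $n\ge Q$, and*
$$t=\Big\lceil n\,(Q/n)^{\frac{2s}{2s+d+1}}\Big\rceil\le n,\qquad t\le N\le\infty.$$
*Then*
$$\sup_{f^*\in\mathcal F^s(\mathcal T)}\mathcal R(f_t,f^*)\le C\,B^3\log^5(en)\Big(\frac{Q}{n}\Big)^{\frac{2s}{2s+d+1}},$$
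*where $C$ depends only on $d$, $\sigma$ and the depth $q$.*

Consider a Lipschitz function of an unknown window of intrinsic dimension $d$, with an arbitrary background. Under random crop, the Laplace kernel has risk at most $C\log^5(en)(c_1D^4/n)^{2/(d+3)}$. The number of pixels in the window does not enter $C$.

Under masking at a random rate, all interactions of order $k$ are learned to accuracy $\eta$ from $(D/\eta)^{O(k)}$ samples, for fixed $s$ and under every design. Under a fixed rate the exponent is the same, but our constant is exponential in $D$.

The exponent is the minimax exponent of dimension $d+1$. The next theorem shows that the extra dimension belongs to the method.

**Theorem 4.2 (Exact exponent).** *Fix $D$ and a mask distribution $\pi$. Let $K$ be the Laplace kernel with plain masking and $N=\infty$, and let $P_X$ be uniform on $[1,2]^D$. Let $T\ne\emptyset$ be contained in some mask of positive probability, and set*
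$$k=\min\{|S|:S\supset T,\ \pi_S>0\},\qquad L=\max\{|S|:\pi_S>0\},\qquad d_*=\frac{L(k+1)}{L+1}.$$
*For $1/2\le s<(k+1)/2$, as $n\to\infty$,*
$$\inf_{t\ge1}\ \sup_{f^*\in\mathcal F^s(T)}\mathcal R(f_t,f^*)\asymp n^{-\frac{2s}{2s+d_*}}.$$

We always have $k\le d_*<k+1$. Without augmentation, $d_*=D$. Masks that keep exactly $L$ coordinates give $d_*=L$, however small $T$ is. Independent masking of the coordinates gives $d_*=(|T|+1)D/(D+1)$. Letting $D$ grow shows that, in the range of $s$ common to the two theorems, the exponent of Theorem 4.1 is the best one valid in all dimensions.

### 4.3 Masking with Polynomial Smoothing

Under plain masking, large views start to fit the label noise slightly before small views have resolved the signal. Adding smoother noise to larger views corrects this. Fix an integer $L\ge1$ and a number $\rho>1$. For $D\ge L$, let
$$\pi_S\propto D^{-\rho|S|}\,\mathbf 1\{|S|\le L\}. \tag{2}$$
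Given $S$ with $|S|=l\ge1$, draw $\varepsilon$ from a fixed distribution on $[-\frac12,\frac12]^l$ whose characteristic function satisfies
$$|\varphi_l(\omega)|^2\asymp(1+\|\omega\|^2)^{(l+1)/2-\rho l}. \tag{3}$$

**Example 4.2.** Start from the generalized Laplace density with characteristic function $(1+\|\omega\|^2)^{-a}$, where $2a=\rho l-(l+1)/2>0$. Multiply it by $\chi*\chi$, where $\chi\ge0$ is a nonzero smooth even function supported in $[-\frac14,\frac14]^l$, and normalize. This convolves the characteristic function with a nonnegative Schwartz function, so (3) holds.

**Theorem 4.3 (Masking with polynomial smoothing).** *Let $K$ be the Laplace kernel with the augmentation (2)–(3). Let $1\le k\le L$, $0<s<\rho k$ and $n\ge D^k$, and put $r_n=(D^k/n)^{2s/(2s+k)}$.*

*(a) For every $P_X$, with $t=\lceil(nr_n)^{2\rho}\rceil$ and $t\le N\le\infty$,*
$$\sup_{f^*\in\mathcal F^s_k}\mathcal R(f^\circ_t,f^*)\le Cr_n.$$

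*(b) For uniform $P_X$, every linear estimator satisfies $\sup_{f^*\in\mathcal F^s_k}\mathcal R(\hat f,f^*)\ge cr_n$.*

*The constants depend only on $L,\rho,s,\sigma$ and the constants in (3).*

By (b), no other kernel, augmentation or label-independent tuning can improve (a) by more than a constant. For fixed $D$ and Gaussian errors, the rate is minimax among all estimators (Stone, 1982). Nonlinear estimators may have a better dependence on $D$.

**Remark 4.1.** The augmentation does not depend on $k$, $s$, $n$ or $P_X$, so one training run passes through the optimal estimator for each pair $(k,s)$. The proofs of Theorems 4.1 and 4.3 allow any stopping time between $t/2$ and $t$. For bounded labels, hold-out selection among the clipped iterates at dyadic times therefore attains both bounds, with an added term $O(\log\log n/n)$ (Györfi et al., 2002, Theorem 7.1).

### 4.4 Additive Noise

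Here the ground truth depends only on the first coordinate. For $s\le1$, Theorem 4.1 then applies with $d=1$.

**Theorem 4.4 (Additive noise).** *Let $D\ge2$, $s>0$, $1\le N\le\infty$ and $G(x)=x+\varepsilon$.*

*(a) There is a design on $[1,2]^D$ with the following property. For every rotation invariant kernel and noise distribution, and all deterministic $\beta$, $\alpha$ and $t$,*
$$\sup_{f^*\in\mathcal F^s(\{1\})}\mathcal R(f_t,f^*)\ge c\,D^{-2s}\,n^{-\frac{2s}{2s+D-1}},$$
*where $c$ depends only on $s$ and $\sigma$.*

*(b) Let $K$ be the Laplace kernel and $P_X$ uniform. For every noise distribution, all $n,t\ge1$, and all $\alpha\ge0$, $\beta>0$ with $\alpha+n\beta\sup_x\|\Phi(x)\|^2\le1$,*
$$\sup_{f^*\in\mathcal F^s(\{1\})}\mathcal R(f_t,f^*)\ge c\,t^{-2s/D},$$
*where $c$ depends only on $s$ and $D$.*

Rotation invariance refers to the full orthogonal group. Part (a) covers Gaussian noise, isotropic generalized Laplace noise, and no augmentation. With these, accuracy $c(2D)^{-2s}$ requires at least $2^{D-1}$ samples, whereas masking needs polynomially many. Part (b) allows the noise to be designed with knowledge of the relevant coordinate, and the step size to be rescaled to the smoothed kernel.

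**Remark 4.2.** Part (b) concerns iterations because anisotropic noise can create coordinate structure. Leave one uniformly chosen coordinate unchanged, and add to each other coordinate independent noise with characteristic function $(1+\omega^2)^{-(D+1)/4}$. The smoothed Laplace kernel then has spectral density comparable to $\prod_j(1+\omega_j^2)^{-(D+1)/2}$, as in the tensor setting of Ding et al. (2023). By (b), gradient descent still needs of order $\eta^{-D/(2s)}$ iterations to reach accuracy $\eta$.

## 5 Conclusions and Discussion

Masking lets a fully connected kernel learn at a rate set by the informative part of the input. Additive noise does not reproduce this effect, but it complements it: masks expose the low dimensional structure, and polynomial noise balances the views so that the rate becomes optimal.

Three limitations remain. First, we work in the kernel regime and apply the loss to the averaged prediction. Finite networks, and losses applied to each view separately, are not covered. Second, the fill value lies outside the range of the data, and crops are not moved or resized. Third, Theorems 4.2, 4.3(a) and 4.4(b) are proved for the Laplace kernel only.

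## Appendix A. Analysis of the Gradient Update

For a feature map with $\|\Phi\|\le\kappa$ and covariance $\mathbf C=\mathbb E\,\Phi(x)\otimes\Phi(x)$, define
$$\mathcal A(\lambda)=\inf_h\big\{\|f^*-\langle h,\Phi\rangle\|_{L_2(P_X)}^2+\lambda\|h\|^2\big\},\qquad \mathcal N(\lambda)=\operatorname{tr}\mathbf C(\mathbf C+\lambda)^{-1}.$$
The quantity $\mathcal A$ is convex in $f^*$. It therefore suffices to bound it for $f^*=g(x_T)$ with $\|g\|_{C^s}\le1$.

The function $\mathbf C\mapsto\operatorname{tr}\mathbf C(\mathbf C+\lambda)^{-1}$ is monotone, concave and subadditive on positive operators. It is bounded by the rank of $\mathbf C$ and by $\operatorname{tr}\mathbf C/\lambda$. The covariance has the same nonzero eigenvalues as the integral operator of the kernel $\langle\Phi(x),\Phi(x')\rangle$, so $\mathcal N$ is also monotone and subadditive in the kernel.

We use freely the restriction and inclusion theorems for RKHSs (Aronszajn, 1950). We also use two consequences of the characterization of Hölder and Sobolev spaces by sufficiently regular compactly supported wavelets $\psi_{j\nu}$ (Meyer, 1992).

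**(W1)** Let $\|g\|_{C^s(\mathbb R^k)}\le1$, $r>s$ and $\delta\in(0,1]$. There is $g_\delta$ with $|g-g_\delta|\le C\delta^s$ on $[1,2]^k$ and
$$\|g_\delta\|^2_{\mathcal W^a}\le C\sum_{1\le2^j\le1/\delta}4^{j(a-s)},\qquad 0\le a\le r.$$
Indeed, keep the wavelets with $2^j\le1/\delta$ that meet the cube. Level $j$ has $O(2^{jk})$ of them, with coefficients $O(2^{-j(s+k/2)})$.

**(W2)** Suppose a stationary kernel on $\mathbb R^l$ has spectral density $O((1+\|\omega\|^2)^{-r})$, with $r>l/2$. Then $\mathcal N(\lambda)\le C\lambda^{-l/(2r)}$ for all $\lambda>0$ and all designs on $[1,2]^l$. Indeed, the kernel is dominated by $C\sum_{j,\nu}4^{-jr}\psi_{j\nu}\otimes\psi_{j\nu}$. On the cube, level $j$ has rank $O(2^{jl})$ and trace $O(2^{j(l-2r)})$. Summing $\min\{2^{jl},2^{j(l-2r)}/\lambda\}$ gives the bound.

**Lemma A.1.** *Let $\Phi$ be deterministic with $\|\Phi\|\le\kappa$, let $|f^*|\le1$, and put $\lambda=\kappa^2/t$. For every $t\ge1$,*
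$$\mathcal R(f_t^\circ,f^*)\le146\,\mathcal A(\lambda)+(2+8\sigma^2)\frac{\mathcal N(\lambda)}{n+1}.$$

*Proof.* Let $x_0\sim P_X$ be an independent test point, and write $\Phi_j=\Phi(x_j)$. For any $\lambda>0$, put $\ell_\lambda=\langle\Phi_0,(\Sigma+(n+1)\lambda)^{-1}\Phi_0\rangle$. Then
$$\mathbb E\frac{\ell_\lambda}{1+\ell_\lambda}\le\frac{\mathcal N(\lambda)}{n+1}\le\mathbb E\,\ell_\lambda. \tag{4}$$
For the first inequality, let $\Sigma_+=\Sigma+\Phi_0\otimes\Phi_0$. By the Sherman–Morrison formula and exchangeability, the left side equals $(n+1)^{-1}\mathbb E\operatorname{tr}\Sigma_+(\Sigma_++(n+1)\lambda)^{-1}$, and concavity applies. The second follows from convexity of the operator inverse and $\mathbb E\Sigma\preceq(n+1)\mathbf C$. For $\lambda=\kappa^2/t$ we have $\ell_\lambda=\ell(x_0)=:\ell$.

*Variance.* By (1), $h_t=\phi_t(\Sigma)\sum_jy_j\Phi_j$ with $\phi_t(u)=\beta\sum_{i<t}(1-\beta u)^i$. For $0\le\beta u\le1$, the bounds $(1-\beta u)^t\le(1+t\beta u)^{-1}$ and $\phi_t(u)\le\min\{\beta t,1/u\}$ give
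$$\frac1{u+(\beta t)^{-1}}\le\phi_t(u)\le\frac2{u+(\beta t)^{-1}}. \tag{5}$$
Given the inputs, $f_t(x_0)$ has variance $\sigma^2\langle\Phi_0,\Sigma\phi_t(\Sigma)^2\Phi_0\rangle\le4\sigma^2\ell$. On $\{\ell>1\}$, the squared error of $f_t^\circ$ is at most $1$. Since $\mathbb E\min\{\ell,1\}\le2\mathcal N(\lambda)/(n+1)$ by (4), these two contributions give the second term of the lemma.

*Bias on $\{\ell\le1\}$.* Use noiseless labels, and let $h_i^+$ be the iterates on $x_0,\dots,x_n$ with the same $\beta$. Their residual vectors are $e_i=(I-\mathbf H)^i\mathbf f$, where $\mathbf f=(f^*(x_j))_{j=0}^n$ and $\mathbf H$ is $\beta$ times the Gram matrix. Note that $0\preceq\mathbf H\preceq I$. From
$$h^+_{i+1}-h_{i+1}=(I-\beta\Sigma)(h_i^+-h_i)+\beta e_i(0)\Phi_0$$
we obtain
$$f^*(x_0)-\langle h_t,\Phi_0\rangle=e_t(0)+\sum_{i<t}a_{t-1-i}\,e_i(0),\qquad a_i=\beta\langle\Phi_0,(I-\beta\Sigma)^i\Phi_0\rangle.$$
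The numbers $a_0,\dots,a_{t-1}$ are nonnegative and nonincreasing. By (5) their sum is at most $2\ell\le2$, so the last $i+1$ of them sum to at most $2(i+1)/t$. Summation by parts bounds the absolute bias by $W(0)$, where
$$W(j)=3|e_t(j)|+\frac2t\sum_{i<t}(i+1)\,|e_i(j)-e_{i+1}(j)|.$$
By exchangeability $\mathbb EW(0)^2=\mathbb E\|W\|_*^2$, where $\|\cdot\|_*$ is the root mean square of the $n+1$ entries.

Fix any $h$. We can write $\mathbf f=\mathbf r+\mathbf H^{1/2}v$, with $\mathbf r(j)=f^*(x_j)-\langle h,\Phi_j\rangle$ and $\|v\|_*\le\kappa\|h\|$. The inequality $u^a(1-u)^i\le(a/(i+a))^a$ on $[0,1]$, for $a=\frac12,1,\frac32$, gives
$$\|e_t\|_*\le\|\mathbf r\|_*+\frac{\kappa\|h\|}{\sqrt t},\qquad (i+1)\|e_i-e_{i+1}\|_*\le\|\mathbf r\|_*+\frac{2\kappa\|h\|}{\sqrt{i+1}}.$$
Hence $\|W\|_*\le5\|\mathbf r\|_*+11\sqrt\lambda\|h\|$. Apply the Cauchy–Schwarz inequality, take expectations, and minimize over $h$. ∎

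## Appendix B. Error of Finitely Many Augmentations

From now on $\mathcal A$ and $\mathcal N$ refer to $N=\infty$. The feature map with $N\ge t$ draws is unbiased, with variance at most $\kappa^2/N\le\lambda$. Testing with a fixed $h$ shows that its expected approximation term is at most $2\mathcal A(\lambda)$.

Its expected covariance is $\mathbf C$ plus a positive operator of trace at most $\lambda$. By concavity and subadditivity, its expected effective dimension is at most $\mathcal N(\lambda)+1$. Applying Lemma A.1 conditionally on the draws gives
$$\mathcal R(f_t^\circ,f^*)\le C_\sigma\Big(\mathcal A(\lambda)+\frac{\mathcal N(\lambda)+1}{n}\Big),\qquad \lambda=\kappa^2/t,\quad N\ge t. \tag{6}$$

## Appendix C. Proof of Theorem 4.1

The key lemma says that the model can approximate a Hölder function on one view while nearly vanishing on all others. It is proved in Appendix G, as are the remaining lemmas.

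**Lemma C.1.** *Let $K$ be the Laplace kernel or the NTK, and let $\Omega_T$ satisfy the covering bound of Assumption 4.1. Let $0<s\le1$, $\|g\|_{C^s(\mathbb R^T)}\le1$, $\delta,\eta\in(0,1]$ and $\Lambda=\log(ec_1/(\delta\eta))$. There is $h\in\mathcal H_K$ such that*

1. $|h-g|\le CB^{3/2}\Lambda^2\delta^s$ *on* $\Omega_T$;
2. $|h|\le CB^{1/2}\eta\,\delta^s$ *on* $[1,2]^S$ *for every* $S\ne T$;
3. $\|h\|_K^2\le CB^2\Lambda^5c_1\,\delta^{2s-d-1}$.

*The constant depends only on $d$ and $q$.*

Take $\delta=(Q/n)^{1/(2s+d+1)}$ and $\eta=p$. Then $\Lambda\le2\log(en)$ and $t=\lceil n\delta^{2s}\rceil=\lceil Q\delta^{-d-1}\rceil$. For $f^*=g(x_T)$, use the competitor $h/\pi_T$. Its prediction at $x\in\Omega$ is
$$h(x_T)+\sum_{S\ne T}\frac{\pi_S}{\pi_T}h(x_S),$$
which is within $CB^{3/2}\Lambda^2\delta^s$ of $g(x_T)$. Since $\lambda\le CB/t$,
$$\mathcal A(\lambda)\le CB^3\Lambda^5\big(\delta^{2s}+Q\delta^{2s-d-1}/t\big)\le CB^3\Lambda^5\delta^{2s}.$$
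Also $\mathcal N(\lambda)\le\kappa^2/\lambda=t\le2n\delta^{2s}$, because $n\delta^{2s}\ge Q\ge1$. Since $t\le n$, we have $f_t=f_t^\circ$, and (6) proves the theorem. ∎

## Appendix D. Proof of Theorem 4.2

Constants here may depend on $D$, $\pi$, $s$ and $\sigma$. Fix a smooth probability density $\chi$ with compact support in $(1,2)^D$, and let $w_M(x)=\chi(x)\cos(M\sum_{j\in T}x_j)$.

**Lemma D.1.** *Let $P_X$ be uniform, $\|\Phi\|\le\kappa_0$ and $\alpha+n\beta\kappa_0^2\le1$. Suppose that $\|\int w_M\Phi\,dx\|^2\le C_1\kappa_0^2M^{-\gamma}$ for some $\gamma>0$ and all $M\ge1$. Then some $f^*\in\mathcal F^s(T)$ has $\mathcal R(f_t,f^*)\ge ct^{-2s/\gamma}$. Here $c$ depends only on $C_1,\gamma,s,D$, and $f^*$ only on these, $T$ and $t$.*

*The masked kernel.* Write $\tilde K(x,x')=\langle\Phi(x),\Phi(x')\rangle$. For every $S'$ with $\pi_{S'}>0$, we have on $[1,2]^D$
$$cK(x_{S'},x'_{S'})\preceq\tilde K(x,x')\preceq\sum_S\pi_SK(x_S,x'_S). \tag{7}$$
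The upper bound is Jensen's inequality. For the lower bound, take $g$ in the RKHS of $K$ on $\mathbb R^{S'}$ and extend it with equal norm to $\mathcal H_K=\mathcal W^{(D+1)/2}(\mathbb R^D)$. Multiply by a smooth compactly supported cutoff equal to $1$ on $[1,2]^{S'}$ and to $0$ on all other sets $[1,2]^S$. The result has norm at most $C\|g\|$ and prediction $\pi_{S'}g(x_{S'})$. The inclusion theorem gives (7).

On $\mathbb R^l$, the Laplace kernel has spectral density proportional to $(1+\|\omega\|^2)^{-(l+1)/2}$. Put $a=2s/(k+1)$ and $b=L/(L+1)$. For $\lambda\le1$,
$$\mathcal A(\lambda)\le C\lambda^a,\qquad \mathcal N(\lambda)\asymp\lambda^{-b}. \tag{8}$$
The first bound follows from (7) and (W1), applied on a mask of size $k$ containing $T$ with $\delta=\lambda^{1/(k+1)}$. The upper bound on $\mathcal N$ follows from (7) and (W2).

For the lower bound, take $J^L$ disjoint smooth bumps of width $1/J$ on a mask of size $L$. On their span, $\|g\|^2_{\mathcal W^{(L+1)/2}}\le CJ^{L+1}\|g\|^2_{L_2}$. By (7) and the min–max principle, at least $J^L$ eigenvalues exceed $cJ^{-L-1}$. This proves (8).

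*Upper bound.* Let $\lambda_n=n^{-1/(a+b)}$. The claimed rate is $\lambda_n^a=\lambda_n^{-b}/n$. Since $s\ge1/2$ and $k\le L$, we have $a+b\ge1$, so $\lambda_n\ge1/n$. Apply (6) and (8) with $t=\lceil1/\lambda_n\rceil\le n$.

*Lower bound for $t\le1/\lambda_n$.* By (7),
$$\Big\|\int w_M\Phi\,dx\Big\|^2\le C\sum_{\pi_S>0}\int_{\mathbb R^S}|\hat w_M(\omega)|^2(1+\|\omega\|^2)^{-(|S|+1)/2}d\omega.$$
The function $\hat w_M$ is a sum of two translates of a fixed Schwartz function, centered at $\pm M\mathbf 1_T$. If $S\not\supset T$, the centers are at distance at least $M$ from $\mathbb R^S$, and the term decays faster than any power of $M$. If $S\supset T$, the term is $O(M^{-|S|-1})=O(M^{-k-1})$. Lemma D.1 gives risk at least $ct^{-a}\ge c\lambda_n^a$.

*Lower bound for $t>1/\lambda_n$.* Let $\tau=(n+1)\lambda_n$ and $A\ge1$. By (5),
$$u\phi_t(u)^2\ge\frac u{(u+\tau)^2}\ge\frac1{u+A\tau}-\frac1{A(u+\tau)}.$$
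Since $\ell_{\lambda_n}\le1$, (4) shows that the integrated variance is at least
$$\sigma^2\big(\mathbb E\ell_{A\lambda_n}-A^{-1}\mathbb E\ell_{\lambda_n}\big)\ge\frac{\sigma^2}{n+1}\Big(\mathcal N(A\lambda_n)-\frac2A\mathcal N(\lambda_n)\Big).$$
By (8) and $b<1$, this is at least $c\lambda_n^{-b}/n$ for a large fixed $A$ and all large $n$. ∎

## Appendix E. Proof of Theorem 4.3

No constant in this appendix depends on $D$. A view with mask $S$ lies in $F_S=[\frac12,\frac52]^S$. We use three lemmas.

**Lemma E.1.** *Let $K$ be the Laplace kernel, $|T|=k$, $m=(k+1)/2$ and $U\ge1$. For $v\in\mathcal W^m(\mathbb R^T)$, put $\|v\|_U^2=U^m\|v\|_{L_2}^2+\|v\|^2_{\mathcal W^m}$. There is $h$ with $\|h\|_K\le C_k\|v\|_U$ such that*

1. $h=v$ *on* $F_T$;
2. $h=0$ *on* $F_S$ *if* $S\not\supset T$;
3. $|h|\le C_ke^{-U/4}\|v\|_U$ *on* $F_S$ *if* $S\supsetneq T$.

**Lemma E.2.** *Under (2)–(3), $\mathcal N(\lambda)\le C\lambda^{-1/(2\rho)}$ for every $P_X$ and $\lambda>0$.*

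**Lemma E.3.** *Let $F$ be a bounded random ground truth, independent of all other randomness, and let $V(x,x')=\mathbb EF(x)F(x')$. Every linear estimator satisfies*
$$\mathbb E\,\mathcal R(\hat f,F)\ge\mathbb EV(x_0,x_0)-n\sigma^{-2}\,\mathbb EV(x_0,x_1)^2.$$

### E.1 Upper bound

The normalizing constant in (2) lies between $1$ and $(1+D^{-\rho})^D\le e$. Thus, for $|T|\le L$,
$$e^{-1}D^{-\rho|T|}\le\pi_T\le D^{-\rho|T|},\qquad \sum_{S\supset T}\pi_S\le e\,\pi_T. \tag{9}$$
Let $f^*=g(x_T)$ with $|T|=k$. Put $r=\rho k$ and $\delta=(D^k/n)^{1/(2s+k)}$, so that $r_n=\delta^{2s}$ and $nr_n=(D/\delta)^k$.

Take $g_\delta$ from (W1) and define $v$ by $\hat v=\hat g_\delta/\varphi_k$. Then $\mathbb Ev(\cdot+\varepsilon)=g_\delta$. With $\zeta=\min\{1,(r-s)/2\}$, (3) and (W1) give
$$\|v\|_{\mathcal W^m}\le C\|g_\delta\|_{\mathcal W^r}\le C\delta^{s-r},\qquad \|v\|_{L_2}\le C\|g_\delta\|_{\mathcal W^{r-m}}\le C\delta^{s-r+\zeta}.$$
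For $U=1+4r\log(1/\delta)$, it follows that $\|v\|_U\le C\delta^{s-r}$ and $e^{-U/4}\|v\|_U\le C\delta^s$.

Let $h$ be given by Lemma E.1. By (9), the prediction of $h/\pi_T$ is within $C\delta^s$ of $g(x_T)$ on $[1,2]^D$. Since $\lambda=1/t\le(\delta/D)^{2r}$,
$$\mathcal A(\lambda)\le C\delta^{2s}+C\lambda D^{2r}\delta^{2s-2r}\le Cr_n.$$
Lemma E.2 gives $\mathcal N(\lambda)+1\le Cnr_n$. Now (6) proves (a).

### E.2 Lower bound

Let $M=\lceil1/\delta\rceil$, and consider the $J=\binom DkM^k$ functions
$$c_0M^{-s}\prod_{j\in T}\sin(2\pi a_jx_j),\qquad |T|=k,\quad a_j\in\{1,\dots,M\}.$$
For small $c_0$ they belong to $\mathcal F_k^s$. They are orthogonal, with squared norm $v_0=c_0^22^{-k}M^{-2s}$. Draw $F$ uniformly among them. Lemma E.3 bounds the average risk from below by $v_0(1-nv_0/(\sigma^2J))$.

Since $J\ge(DM/k)^k$, we have $nv_0/J\le c_0^2k^k$. For small $c_0$, the risk is therefore at least $v_0/2\ge cr_n$. ∎

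## Appendix F. Proof of Theorem 4.4

### F.1 Rotation invariant noise

Let $x=\frac32\mathbf 1+v$, where $v$ is uniform on the ball of radius $\frac12$ in $\mathbf 1^\perp$. Let $\mathcal R^*$ be the supremum in (a). Put
$$M=n^{1/(2s+D-1)},\qquad \tau=2\sqrt D\,M,\qquad a=\min\{1,\sigma\}(DM)^{-s}.$$
Take $F(x)=a\cos(\omega\cdot x+b)$, with $\omega\sim N(0,\tau^2I)$ in $\mathbf 1^\perp$ and $b$ uniform on $[0,2\pi]$. Then $V(x,x')=\frac{a^2}2e^{-\tau^2\|x-x'\|^2/2}$. Dividing the Gaussian integral by the volume of the ball gives
$$\mathbb Ee^{-\tau^2\|x_0-x_1\|^2}\le\Gamma\big(\tfrac{D+1}2\big)(2/\tau)^{D-1}\le M^{-(D-1)}.$$
Since $na^2M^{-(D-1)}\le\sigma^2$, Lemma E.3 yields $\mathbb E\mathcal R(f_t,F)\ge a^2/4$.

An orthogonal map $O$ fixing $\mathbf 1$ preserves the design, the kernel and the noise distribution. Hence $F$ and $F\circ O$ have the same risk. Choose $O$ so that $O^\top\omega$ is parallel to $u=(1,0,\dots,0)-\mathbf 1/D$. We have $\|u\|^2\ge1/2$, and on the support $u\cdot x$ equals the first coordinate of $x$ minus $3/2$. So $F\circ O$ is a function of the first coordinate, with Hölder norm at most $C_sa(1+\|\omega\|)^s$.

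Multiplying the ground truth by a scalar multiplies the bias of a linear estimator by that scalar and leaves its variance unchanged. Therefore
$$\frac{a^2}4\le\big(1+C_s^2a^2\,\mathbb E(1+\|\omega\|)^{2s}\big)\mathcal R^*\le C\mathcal R^*,$$
where we used $\mathbb E(1+\|\omega\|)^{2s}\le C(DM)^{2s}$. This proves (a).

### F.2 Arbitrary noise

For finite $N$, condition on the draws and regard their empirical distribution as the noise distribution. Let $\zeta$ be the difference of two independent noises. Then $\langle\Phi(x),\Phi(x')\rangle=\mathbb Ee^{-\|x-x'+\zeta\|}$, and $\kappa_0^2:=\|\Phi(x)\|^2=\mathbb Ee^{-\|\zeta\|}$.

For $0\le j\le D$ and $z\ne0$,
$$|\partial_1^je^{-\|z\|}|\le C_D(1+\|z\|^{1-D})e^{-\|z\|},$$
and the right side is locally integrable. Take $w_M$ with $T=\{1\}$, and integrate by parts $D$ times in the first coordinate. This is valid because almost every line in that direction misses the singularity. For $x,x'\in[1,2]^D$ we have $e^{-\|x-x'+\zeta\|}\le e^{\sqrt D}e^{-\|\zeta\|}$, so
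$$\Big|\int w_M(x)e^{-\|x-x'+\zeta\|}dx\Big|\le C_DM^{-D}e^{-\|\zeta\|}.$$
Integrating against $w_M(x')$ and averaging over $\zeta$ gives $\|\int w_M\Phi\,dx\|^2\le C_D\kappa_0^2M^{-D}$. Lemma D.1 proves (b), since neither its constant nor its ground truth depends on the noise. ∎

## Appendix G. Proofs of the Lemmas

We use the Gaussian mixture representation
$$e^{-ar}=\int_0^\infty e^{-ur^2}\mu_a(du),\qquad \mu_a(du)=\frac{a\,e^{-a^2/(4u)}}{2\sqrt\pi\,u^{3/2}}\,du,\qquad \mu:=\mu_1.$$
For $a\ge1$ we have $\mu_a\le a\mu$. Hence, in every Euclidean space,
$$e^{-a\|z-z'\|}\preceq a\,e^{-\|z-z'\|}. \tag{10}$$

### G.1 Proof of Lemma C.1

*Step 1: reduction to a Laplace kernel.* We claim that there are a map $\iota$ into a Euclidean space and a $1$-Lipschitz weight $\varpi$ such that, on $[0,2]^D$, we have $1\le\varpi\le\sqrt B$ and
$$K(z,z')\succeq c\,\varpi(z)\varpi(z')e^{-\|\iota z-\iota z'\|},\qquad \frac{\|z-z'\|}B\le\|\iota z-\iota z'\|\le\|z-z'\|. \tag{11}$$
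For the Laplace kernel, take $\iota=\mathrm{id}$ and $\varpi=1$.

For the NTK, take $\varpi=\|\bar z\|$, $\xi=\bar z/\|\bar z\|$ and $\iota z=\xi\xi^\top/\sqrt2$. Then
$$\|\iota z-\iota z'\|=\sqrt{1-(\xi\cdot\xi')^2}=\frac{\|\bar z\wedge\bar z'\|}{\|\bar z\|\|\bar z'\|}.$$
The distance bounds follow from $\|z-z'\|\le\|\bar z\wedge\bar z'\|\le\|\bar z\|\|z-z'\|$.

The Taylor coefficients of $\psi_0$ and $\psi_1$ are nonnegative. Coefficientwise, therefore,
$$\Theta_q(v)\ge2^{1-q}\Theta_1(v)\ge2^{1-q}\pi^{-1}(1+v\arcsin v).$$
So the coefficient of $v^{2j}$ in $\Theta_q$ is at least $c(1+j)^{-3/2}$. The corresponding coefficient of $e^{-\sqrt{1-v^2}}$ is $\int e^{-u}u^j/j!\,d\mu\le C(1+j)^{-3/2}$, and its odd coefficients vanish. Every power of $\xi\cdot\xi'$ is a positive semidefinite kernel, which proves (11).

*Step 2: reduction to a Lipschitz target.* The function $g_0=g/(2\varpi)$ is bounded by $1$ and has $s$-Hölder constant at most $1$ on $\Omega_T$. On that set define
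$$g_1(z)=\delta^{1-s}\inf_{z'\in\Omega_T}\{g_0(z')+\delta^{s-1}\|z-z'\|\}.$$
Then $g_1$ is $1$-Lipschitz, $|g_1|\le1$, and $|\delta^{s-1}g_1-g_0|\le\delta^s$. We will approximate $g_1$ by a function $H$ and set $h=2\delta^{s-1}\varpi H$.

*Step 3: a net.* Choose $z_1\in\Omega_T$ and put $r_1=\infty$. Successively choose $z_i\in\Omega_T$ farthest from its predecessors, at distance $r_i$, and stop when all of $\Omega_T$ is within $\delta$ of the chosen points $z_1,\dots,z_J$.

For $\theta\le1$, the points with $r_i>\theta$ are more than $\theta$ apart, so there are at most $c_1(2/\theta)^d$ of them. Consequently $J\le c_1(2/\delta)^d$ and
$$\sum_i\min\{1,r_i\}\le\int_0^1c_1\Big(\frac2{\max\{\theta,\delta\}}\Big)^dd\theta\le2^dc_1\Lambda\,\delta^{1-d}. \tag{12}$$
Let $j_*=\lceil\log_2(1/\delta)\rceil$ and $R=C_d\Lambda$. We choose $C_d$ so that $j_*+1\le R$ and $(j_*+1)J^2e^{-R}\le\eta\delta$.

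*Step 4: random partitions.* Put $u_j=BR2^j$. In the target space of $\iota$, take increasing stationary isotropic Poisson hyperplane processes, where the $j$th cuts a unit segment $u_j$ times on average. They induce nested partitions $\Pi_0,\dots,\Pi_{j_*}$ of $[0,2]^D$. Two points share a cell of $\Pi_j$ with probability $e^{-u_j\|\iota z-\iota z'\|}$. By (11), this probability lies between
$$1-u_j\|z-z'\|\qquad\text{and}\qquad e^{-R2^j\|z-z'\|}. \tag{13}$$

Call a cell *occupied* if it contains a net point, and call the one with smallest index its *leader*. Define a function $\Delta_j$, constant on the cells of $\Pi_j$, as follows.

- On unoccupied cells, $\Delta_j=0$.
- On an occupied cell, $\Delta_j$ is the value of $g_1$ at its leader minus the value at the leader of its parent cell, clipped to $[-2^{1-j},2^{1-j}]$. For $j=0$, nothing is subtracted.

Set $H=\sum_{j=0}^{j_*}\mathbb E\Delta_j$. Note that $|\sum_j\Delta_j|\le4$ always.

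*Step 5: accuracy.* By (13), the following event has probability at least $1-\delta$: for every $j\le j_*$, any two net points in the same cell of $\Pi_j$ are within $2^{-j}$ of each other. On this event no clipping occurs. The sum $\sum_j\Delta_j(z_i)$ then telescopes to the value of $g_1$ at a point within $\delta$ of $z_i$. Hence $|H(z_i)-g_1(z_i)|\le6\delta$.

Again by (13), each $\mathbb E\Delta_j$ has Lipschitz constant at most $2^{2-j}u_j=4BR$. Therefore $|H-g_1|\le CBR^2\delta$ on $\Omega_T$. Together with Step 2, this gives claim 1.

*Step 6: the other views.* A point $z\in[1,2]^S$ with $S\ne T$ is at distance at least $1$ from every net point. All $\Delta_j(z)$ vanish unless the cell of $z$ in $\Pi_0$ is occupied. Thus $|H(z)|\le4Je^{-R}\le4\eta\delta$, which gives claim 2.

*Step 7: the norm.* Let $\nu$ be a finitely supported signed measure. Summing over the cells $A\in\Pi_j$,
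$$\Big(\int\mathbb E\Delta_j\,d\nu\Big)^2\le\mathbb E\sum_A\Delta_j(A)^2\cdot\mathbb E\sum_A\nu(A)^2.$$
The second factor equals $\iint e^{-u_j\|\iota z-\iota z'\|}d\nu\,d\nu$. By (10), it is at most $u_j\iint e^{-\|\iota z-\iota z'\|}d\nu\,d\nu$.

For $i\ge2$, the point $z_i$ is a leader only if it is separated from its nearest predecessor. So the expected number of occupied cells is at most $u_j\sum_i\min\{1,r_i\}$. By the dual description of the RKHS norm and (12), the squared norm of $\mathbb E\Delta_j$ for the kernel $e^{-\|\iota z-\iota z'\|}$ is at most
$$4^{1-j}u_j^2\sum_i\min\{1,r_i\}\le CB^2R^3c_1\delta^{1-d}.$$
There are at most $R$ levels. The triangle inequality and (11) give $\|\varpi H\|_K^2\le CB^2R^5c_1\delta^{1-d}$, which is claim 3. ∎

### G.2 Proof of Lemma D.1

Take $f^*=c_0M^{-s}\cos(M\sum_{j\in T}x_j)\in\mathcal F^s(T)$. Let $\bar h_t$ and $\bar f_t$ be the conditional means of $h_t$ and $f_t$ given the inputs. The filter $\phi(u)=\beta\sum_{i<t}(1-\alpha-\beta u)^i$ satisfies $0\le\phi\le\beta t$ and $u\phi(u)\le1$ on the spectrum of $\Sigma$. Hence
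$$\|\bar h_t\|^2\le\beta t\sum_jf^*(x_j)^2\le t\,c_0^2M^{-2s}/\kappa_0^2.$$
It follows that $|\int\bar f_tw_M|\le c_0M^{-s}(C_1tM^{-\gamma})^{1/2}$. On the other hand, $\int f^*w_M\ge c_0M^{-s}/3$ for large $M$.

Choose $M=C_2t^{1/\gamma}$ with $C_2$ large. Then $\|\bar f_t-f^*\|_{L_2}\|\chi\|_{L_2}\ge c_0M^{-s}/6$, and Jensen's inequality completes the proof. ∎

### G.3 Proof of Lemma E.1

After multiplying by a fixed cutoff equal to $1$ on $F_T$, we may assume that $v$ is supported in $(0,\infty)^T$. Let
$$K_U(z,z')=\int_U^\infty e^{-u\|z-z'\|^2}\mu(du)\preceq K.$$
On $\mathbb R^T$, its spectral density is at least
$$c_k\int_{U+\|\omega\|^2}^\infty u^{-(k+3)/2}du=c'_k(U+\|\omega\|^2)^{-m}.$$
Hence the minimum norm extension $h_0$ of $v$ to $\mathbb R^D$ satisfies $\|h_0\|_K\le\|h_0\|_{K_U}\le C_k\|v\|_U$. It is a limit of finite sums $h'=\sum_ia_iK_U(\cdot,z_i)$ with $z_i\in\mathbb R^T$. For such a sum,
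$$h'(z)=\int_U^\infty e^{-u\|z-z_T\|^2}\sum_ia_ie^{-u\|z_T-z_i\|^2}\mu(du).$$
The inner sum has absolute value at most $(\sum_{i,j}a_ia_je^{-u\|z_i-z_j\|^2})^{1/2}$. Applying the Cauchy–Schwarz inequality in $u$ and passing to the limit gives
$$|h_0(z)|\le e^{-U\|z-z_T\|^2}\|h_0\|_{K_U}. \tag{14}$$

Let $h(z)=\sum_O\det(O)\,h_0(Oz)$, where $O$ runs over the $2^k$ sign changes of the coordinates in $T$. Then $\|h\|_K\le2^k\|h_0\|_K$. On $F_T$ only the identity contributes, which gives claim 1. The function $h$ is odd in each coordinate of $T$, which gives claim 2. If $S\supsetneq T$, then $\|z-z_T\|\ge1/2$ on $F_S$, and (14) gives claim 3. ∎

### G.4 Proof of Lemma E.2

Expanding $e^{2uz\cdot z'}=\prod_j\big(1+(e^{2uz_jz_j'}-1)\big)$ gives $K=\sum_{I\subset[D]}K^I$, with positive semidefinite kernels
$$K^I(z,z')=\int e^{-u(b+b')}\prod_{j\in I}\Big(e^{-u(z_j-z_j')^2}-e^{-uz_j^2-uz_j'^2}\Big)\mu(du).$$
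Here $b=\|z-z_I\|^2$ and $b'=\|z'-z'_I\|^2$.

Fix $I$ and let $l=|I|$. The kernel $K^I$ has a feature map $\Psi(z_I,b)$ that depends on $l$ but not on $D$. It has norm at most $1$, and it vanishes if some coordinate in $I$ is zero. It is infinitely differentiable for $b>0$, because the factor $e^{-u(b+b')}$ permits any number of differentiations of the kernel under the integral.

Only $l\le L$ contributes to the augmented kernel. The augmented feature map for $K^I$ is
$$\pi_I\,\mathbb E[\Psi(x_I+\varepsilon,0)\mid S=I]+\Xi(x),$$
where $\Xi$ collects the masks $S\supsetneq I$. Its kernel is dominated by twice the sum of the kernels of the two terms. Put $w=D^{-\rho l}$. We show that each term has effective dimension at most $C(w^2/\lambda)^{1/(2\rho)}$.

Since $K^I\preceq K$, the kernel of the first term is dominated by $w^2$ times the smoothed Laplace kernel on $\mathbb R^l$. By (3), the latter has spectral density $O((1+\|\omega\|^2)^{-\rho l})$, and (W2) gives the bound. For $l=0$ this term has rank one and trace at most $w^2$, so the bound holds too.

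For the second term, (9) shows that $\Xi(x)$ is a mixture, of total weight at most $ew$, of values of $\Psi$ on the fixed box $[\frac12,\frac52]^l\times[\frac14,7L]$. Divide the box into $O(M)$ pieces of diameter $O(M^{-1/(l+1)})$. On each piece, take a Taylor expansion of degree $\lceil\rho(l+1)\rceil$. The coefficients span a space of dimension $O(M)$, and every value of $\Psi$ on the box is within $O(M^{-\rho})$ of this space.

Projecting $\Xi$ onto this space and its orthogonal complement bounds the effective dimension by $CM+Cw^2M^{-2\rho}/\lambda$. If $w^2\ge\lambda$, take $M=\lceil(w^2/\lambda)^{1/(2\rho)}\rceil$. Otherwise use the trace bound $Cw^2/\lambda$.

There are at most $D^l$ sets $I$ of size $l$. By subadditivity,
$$\mathcal N(\lambda)\le C\sum_{l=0}^LD^l\big(D^{-2\rho l}/\lambda\big)^{1/(2\rho)}=C(L+1)\lambda^{-1/(2\rho)}.$$
∎

### G.5 Proof of Lemma E.3

Condition on the inputs and the weights $w_j=w_j(x_0)$. Expand the square and drop the nonnegative term $\mathbb E(\sum_jw_jF(x_j))^2$. This gives
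$$\mathbb E(\hat f(x_0)-F(x_0))^2\ge V(x_0,x_0)+\sum_{j=1}^n\big(\sigma^2w_j^2-2w_jV(x_0,x_j)\big).$$
Each summand is at least $-V(x_0,x_j)^2/\sigma^2$. Taking expectations proves the lemma. ∎
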